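# Explicit Compressed Sensing Matches Full Sampling, Entry by Entry, for Sparse Signals with Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalman Filtered Compressed Sensing (KF-CS) was proposed by Vaswani for causally reconstructing $S$-sparse signals of length $m$. Its analysis needs a restricted isometry, for which no nearly optimal explicit construction is known, and a detection threshold about $\sqrt S$ times the noise level. In this work, (a) we construct a deterministic matrix with unit-norm columns and $n\le S\epsilon^{-3}\,\mathrm{polylog}(m)$ rows, together with a randomized polynomial-time decoder. Suppose the signal has independent random signs, with arbitrary support and magnitudes, and the noise is Gaussian with known variance $\sigma^2$. Then the output equals the signal, plus Gaussian noise of variance at most $(1+\epsilon)\sigma^2$ per entry, plus a remainder that with high probability is at most $\epsilon\sigma$ in every entry. (b) With arbitrary signs, every matrix with unit-norm columns and $n\le m/2$ forces an entrywise error of order at least $\sigma S/\sqrt{n\log S}$. (c) For sparse Gaussian random walks with known variances, our matrix gives a causal filter whose cumulative error is within a factor $1+O(\epsilon)$ of the fully sampled genie-aided Kalman filter, up to $O(\sigma^2\log m)$ per support addition and $O(\sigma^2m^{-3})$ per frame.

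## 1. Introduction

In [1], Vaswani introduced KF-CS for tracking a sparse signal whose support is unknown and changes with time. In [2] she proved that it converges to the genie-aided Kalman filter (KF), which is told the support. The proof assumes bounded noise, no removals, and additions that eventually stop. It also needs the restricted isometry property (RIP) of order $3S$, and an addition threshold of order $S\sigma^2\log m$ on squared coefficients. The threshold is so large because the error in one entry is bounded by the whole $\ell_2$ error of the Dantzig selector [3]. The simulations in [2] use only $9\sigma^2$. That paper ends by asking for weaker assumptions on the additions, the threshold and the matrix. Later stability results [4, 5] still assume the RIP. The underlying question is whether a matrix that we can write down, with about $S$ rows, can show each coefficient as clearly as if we had observed it directly.

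For Gaussian random matrices, results of this kind are known when the signal is chosen independently of the matrix [6, 7, 8]. Much less is known for explicit matrices. Coherence gives entrywise bounds, but needs $n\gtrsim S^2$ [9]. Nearly linear $n$ is possible if the *support* is uniformly random [10, 11], which excludes structured supports. Expanders handle every support, with optimal error rates in $\ell_1$ and prediction norm [12, 13]. Explicit RIP matrices give $\ell_2$ bounds. They first passed $S=\sqrt n$ in [14] and have recently reached $S=n^{2/3-o(1)}$ [15]. To our knowledge, no explicit matrix with $n=S^{2-\Omega(1)}$ was known to give entrywise error $O(\sigma\sqrt{\log m})$ for all supports and magnitudes, even with random signs.

Sec. 2 describes our matrix and algorithms. Our *key contributions* are as follows.

(a) In Sec. 3, we show that for signals with random signs, $S\epsilon^{-3}\,\mathrm{polylog}(m)$ explicit measurements reproduce full sampling in every entry. The noise variance grows only by the factor $1+\epsilon$, and the remainder is at most $\epsilon\sigma$ with high probability. No RIP is used, and no minimum or maximum magnitude is assumed.

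(b) In Sec. 4, we show that for arbitrary signs, entrywise error $O(\sigma\sqrt{\log m})$ needs $n\gtrsim S^2/(\log S\log m)$, for every matrix with $n\le m/2$. Chen, Li, Tian and Zhu [8] proved a quadratic bound for Gaussian matrices with adversarial noise, and asked whether it can be avoided when the noise is independent. For entrywise estimation the answer is no, up to logarithms. A related bound for random designs with unknown covariance is in [16].

(c) In Sec. 5, we apply (a) to the random walk model of [2], whose signs are automatically random. Additions and removals may continue forever. The benchmark is the genie-aided KF with all $m$ coordinates observed.

*Problem Definition.* We observe
$$y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $A$ is $n\times m$ with unit-norm columns $A_i$ and $\sigma$ is known. The noise is independent over time and independent of the signal. *Full sampling* means $A=I$. When studying one frame we drop $t$ and use the following assumption.

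**Assumption 1.** We have $x_i=s_i|x_i|$, where the $s_i$ are independent uniform signs that are independent of the magnitudes. Also, almost surely,
$$\textstyle\sum_i\min(x_i^2,\sigma^2)\le S\sigma^2 .\tag{2}$$

Every $S$-sparse vector satisfies (2), and so do compressible vectors with a small enough tail. The support and magnitudes may be chosen with full knowledge of $A$.

For sequences we use the model of [2], with removals as in [4]. The supports $N_t$ are arbitrary, non-random and unknown, with $N_0=\emptyset$ and $|N_t|\le S$, and
$$x_0=0,\qquad x_t=I_{N_t}(x_{t-1}+\nu_t),\qquad \nu_t\sim\mathcal N(0,\sigma_{sys}^2I)\ \text{i.i.d.}\tag{3}$$
Here $I_N$ sets the coordinates outside $N$ to zero, and $q=\sigma_{sys}^2/\sigma^2>0$ is known. Each $x_t$ satisfies Assumption 1.

A prime on a vector or matrix denotes transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. A set subscript selects entries of a vector or columns of a matrix. The $i$-th standard basis vector is $\mathbf 1_i$, and $\mathrm{sig}(t)=1/(1+e^{-t})$. We put $\Lambda=\log m$ and assume $m\ge3$, $1\le S\le m$ and $0<\epsilon\le1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. *Explicit* means computable deterministically in time polynomial in $m$.

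## 2. The Measurement Matrix and the Algorithms

### 2.1. The Matrix

We use two known objects. The first is a family of incoherent vectors [17]. Let $r=\lceil\log_2m\rceil$ and $0<\mu<1$. Take a prime field whose size lies between $r/\mu$ and $4r/\mu$. The normalized indicators of the graphs of $m$ polynomials of degree less than $r$ are unit vectors. Their *coherence*, the largest absolute inner product between two of them, is at most $\mu$. Their dimension lies between $\mu^{-2}$ and $C\Lambda^2\mu^{-2}$.

The second is the disperser of Ta-Shma, Umans and Zuckerman [18]; see also [19, Thm. 3]. For each $k\le2^r$, it is an explicit bipartite graph with $2^r$ left vertices, left degree $D\le r^C$, and $M_k\ge ckD/r^3$ right vertices, in which any $k$ left vertices have at least $M_k/2$ neighbors. The next lemma follows by the replication argument of [19].

**Lemma 1.** *There is an integer $d=d(m)\le C\Lambda^C$ with the following property. For every $K\le m$ there is an explicit bipartite graph between the $m$ coordinates and $M\le13Kd$ "buckets" in which each coordinate has exactly $d$ buckets, and every set of at most $K$ coordinates can be matched to distinct buckets.*

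*Proof:* For each power of two $k\le K$, take the disperser and replicate its right side $\lceil4k/M_k\rceil$ times. Any $k$ coordinates then have at least $2k$ neighbors, and the left degree is at most $D+Cr^3$. Since $M_k\le2kD$, there are at most $4k+2kD$ right vertices.

Take the union of these graphs, with disjoint right sides. Let $d\le C\Lambda^C$ be a bound on its left degree that does not depend on $K$. Add $d$ further buckets and use them to make every left degree exactly $d$. Then $M\le8K+4Kd+d$. A set whose size lies in $[k,2k)$ has at least $2k$ neighbors, so Hall's theorem gives the matchings. ∎

Write $i\sim j$ if coordinate $i$ lies in bucket $j$. Use Lemma 1 with $K=5dS$. Let $\psi_1,\dots,\psi_m\in\mathbb R^p$ be the incoherent vectors for
$$\mu=c_0/(d\Lambda^4),$$
where $c_0\le1/4$ is a small absolute constant fixed in Lemma 4. Let $B$ have $M$ blocks of $p$ rows. Block $j$ of column $i$ is $\psi_i/\sqrt d$ if $i\sim j$, and zero otherwise. Put
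$$\eta=\frac{\epsilon}{2+2\epsilon},\qquad \sigma_1=\sigma\sqrt{d/\eta},\qquad \lambda=\frac{2\sigma_1\sqrt p}{\mu},\qquad \mu_0=\frac{\epsilon\sigma}{60\lambda\sqrt{S\Lambda}} .\tag{4}$$
Note that $\mu_0$ does not depend on $\sigma$. Let the columns of $F$ be the incoherent vectors for $\mu_0$. Our matrix is
$$A=\begin{bmatrix}\sqrt\eta\,B\\ \sqrt\eta\,B\\ \sqrt{1-2\eta}\,F\end{bmatrix}.$$
Its columns have unit norm, and its number of rows satisfies
$$n\le 2Mp+C\Lambda^2\mu_0^{-2}\le CS\epsilon^{-3}\Lambda^C.\tag{5}$$

If $K>m$, or $n>m$, or $m$ is below an absolute constant, we instead take $A=I$ and let the decoder output $y$. The final bound in (5) still holds, and Theorem 1 below is then trivial. So in Secs. 2.2 and 3 we assume that $K,n\le m$ and that $m$ is large.

### 2.2. Decoding One Frame

After rescaling, the three parts of $y$ give
$$u_j=\sum_{i\sim j}x_i\psi_i+\omega_j,\qquad \bar u_j=\sum_{i\sim j}x_i\psi_i+\bar\omega_j,\qquad y_F=Fx+w_F .$$
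The noises $\omega_j,\bar\omega_j\sim\mathcal N(0,\sigma_1^2I)$ and $w_F\sim\mathcal N(0,(1+\epsilon)\sigma^2I)$ are independent.

**Algorithm 1.**

1. **Detect.** Draw independent $U_j$, uniform on $[0,1]$. Set $\xi_j=1$ if
$$U_j\le\mathrm{sig}\big(100\Lambda(\|u_j\|^2/\lambda^2-1)\big),\tag{6}$$
and $\xi_j=0$ otherwise. Let $T=\{i:\xi_j=1\text{ for all }j\sim i\}$. If $|T|>K$, reset $T=\emptyset$.

2. **Temporary estimate.** Match each $i\in T$ to a distinct bucket $j(i)\sim i$, by a rule that depends only on $T$. Let $\hat x_{tmp}$ be the vector supported on $T$ that solves
$$\psi_i'\Big(\bar u_{j(i)}-\sum_{l\sim j(i)}(\hat x_{tmp})_l\,\psi_l\Big)=0\qquad(i\in T).\tag{7}$$

3. **Correct using the residual.** Set $z=\hat x_{tmp}+F'(y_F-F\hat x_{tmp})$.

4. **Safeguard.** Let $\hat x_{LP}$ minimize $\|\zeta\|_1+2\sum_j\|\bar u_j-\sum_{l\sim j}\zeta_l\psi_l\|_1$ over $\zeta$. Clip each $z_i$ to the interval $(\hat x_{LP})_i\pm m^3\sigma$, and output $z$.

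The algorithm solves one matching problem, one linear system and one linear program, so it runs in polynomial time. Step 4 is almost never active. It keeps the mean squared error bounded however large $x$ is.

Steps 2 and 3 follow the plan of [2]: fit on an estimated support, then examine the residual. Step 3 is the one-step correction of [20]. Small codes inside hash buckets appear in [21, 22], and the rule for $T$ is the usual one in group testing [23]. Randomizing a selection rule to limit what it reveals is an idea from selective inference [24].

### 2.3. Kalman Filtering

Let $\varphi\in(0,1)$ solve $(1-\varphi)^2=q\varphi$. Put
$$\kappa=5\sigma\sqrt{(q+4)\Lambda},\qquad b=\lceil640^2/q\rceil,\qquad \ell=b\lceil20\Lambda\rceil,$$
and let $\mathrm{clip}$ denote projection onto $[-\kappa,\kappa]$.

**Algorithm 2.** At time $t$, run Algorithm 1 on $y_t$ to get $z_t$. Then do the following in each coordinate separately, with $z_t=\rho_t=0$ for $t\le0$.

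1. **Kalman update.** Set $\rho_t=\varphi\big(\rho_{t-1}+\mathrm{clip}(z_t-z_{t-1})\big)$ and $\tilde x_t=z_t-\rho_t$.
2. **Add or delete.** Output $\hat x_t=\tilde x_t$ if $\sum_{k=0}^{\ell-1}z_{t-k}^2>16\ell\sigma^2$. Otherwise output $\hat x_t=0$.

Without clipping, step 1 is the steady-state scalar KF, $\tilde x_t=\varphi\tilde x_{t-1}+(1-\varphi)z_t$. Clipping limits the damage when a large coefficient is removed.

## 3. Analyzing the Residual Correction

Let $\beta=x-\hat x_{tmp}$. Before the safeguard,
$$z=x+F'w_F+(F'F-I)\beta .\tag{8}$$
The usual entrywise bound on the last term is $\mu_0\|\beta\|_1$, and this is what leads to $n\gtrsim S^2$. If $\beta$ had independent signs, cancellation would replace $\|\beta\|_1$ by about $\|\beta\|$. But $\beta$ depends on $T$, and $T$ depends on the signs of $x$.

Lemma 2 shows that, for given $T$, each missed coefficient has a bounded effect on (8). Lemmas 3 and 4 show that, apart from a rare event, the signs remain sub-Gaussian *after conditioning on* $T$. Theorem 1 combines these facts.

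**Lemma 2.** *For any set $T$ with $|T|\le K$, the system (7) has a unique solution. For any $f\in\mathbb R^m$ there are vectors $\gamma$ and $\pi$, depending only on $f$ and $T$, whose entries are at most $2\|f\|_\infty$ in absolute value and which satisfy*
$$f'\beta=\gamma'x_{T^c}-\sum_{i\in T}\pi_i\,\psi_i'\bar\omega_{j(i)} .\tag{9}$$
*Also, if (2) holds, then*
$$\|\hat x_{LP}-x\|_1\le8W+4m\sigma,\qquad W=\textstyle\sum_j\|\bar\omega_j\|_1 .\tag{10}$$

*Proof:* Define a $|T|\times m$ matrix $D$ by $D_{il}=\psi_i'\psi_l$ if $l\sim j(i)$ and $l\ne i$, and $D_{il}=0$ otherwise. The buckets $j(i)$ are distinct, and $l$ lies in only $d$ buckets. So each column of $D$ has $\ell_1$ norm at most $\mu d\le1/4$, and $I+D_T$ is invertible. With $\zeta_i=\psi_i'\bar\omega_{j(i)}$, equation (7) reads
$$(I+D_T)\beta_T=-D_{T^c}x_{T^c}-\zeta .$$
Also $\beta_{T^c}=x_{T^c}$. Thus (9) holds with $\pi=(I+D_T')^{-1}f_T$ and $\gamma=f_{T^c}-D_{T^c}'\pi$. The bounds on their entries follow from $\|D'a\|_\infty\le\|a\|_\infty/4$.

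For (10), put $h=\hat x_{LP}-x$ and $R=\sum_j\|\sum_{l\sim j}h_l\psi_l\|_1$. The set $N=\{i:|x_i|>\sigma\}$ has at most $S$ elements. Match it to buckets and form $D$ as above. For $i\in N$ we have $h_i=\psi_i'\sum_{l\sim j(i)}h_l\psi_l-(Dh)_i$. Therefore $\|h_N\|_1\le R+\|h\|_1/4$.

Optimality of $\hat x_{LP}$ gives $\|x+h\|_1+2R\le\|x\|_1+4W$. The triangle inequality gives
$$\|x+h\|_1\ge\|x\|_1+\|h\|_1-2\|h_N\|_1-2\|x_{N^c}\|_1 .$$
Together these yield $\|h\|_1/2\le4W+2\|x_{N^c}\|_1\le4W+2m\sigma$. ∎

The next lemma is a form of the covariance and concentration estimates that hold under Dobrushin's condition [25, 26]. We include the proof.

**Lemma 3.** *Let $V$ be finite and let $H$ be a smooth even function on $\mathbb R^V$. Suppose $|\partial_k\partial_lH|\le J_{kl}$ for all $k\ne l$, where $J$ is symmetric, has nonnegative entries, and satisfies $\|J\|\le1/2$. If $s\in\{\pm1\}^V$ has law proportional to $e^{H(s)}$, then $\mathbb E\,e^{a's}\le e^{\|a\|^2}$ for all $a$.*

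*Proof:* Consider the tilted law, proportional to $e^{H(s)+a's}$. Given the other signs, $s_l=1$ has probability $\mathrm{sig}(H|_{s_l=1}-H|_{s_l=-1}+2a_l)$. Flipping $s_k$ changes the argument by at most $4J_{kl}$, and hence changes the probability by at most $J_{kl}$.

Fix $i$. Run Gibbs samplers for the two conditional laws given $s_i=1$ and $s_i=-1$. At each step, let both update the same random site using the same uniform variable. Any stationary law of this pair is a coupling of the two conditional laws. Let $\Delta_l$ be its probability of disagreement at $l$. Then $\Delta_i=1$, and stationarity gives $\Delta_l\le\sum_kJ_{lk}\Delta_k$ for $l\ne i$. So $\Delta\le\mathbf 1_i+J\Delta$ entrywise. Iterating gives $\Delta\le(I-J)^{-1}\mathbf 1_i$. Moreover,
$$|\mathrm{Cov}(s_i,s_l)|=2\Pr(s_i=1)\Pr(s_i=-1)\,\big|\mathbb E[s_l\mid s_i=1]-\mathbb E[s_l\mid s_i=-1]\big|\le\Delta_l .$$
Thus the covariance matrix of every tilted law has norm at most $\|(I-J)^{-1}\|\le2$.

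These covariance matrices are the Hessians of $a\mapsto\log\mathbb E\,e^{a's}$. That function vanishes at $0$, and so does its gradient because $H$ is even. Taylor's theorem finishes the proof. ∎

We now come to the main step. Write $\omega_j=s_j^*\omega_j^0$, where the $\omega_j^0$ are i.i.d. $\mathcal N(0,\sigma_1^2I)$ and the $s_j^*$ are further independent uniform signs.

**Lemma 4.** *Let Assumption 1 hold and let $c_0$ be small enough. Condition on all the $|x_i|$ and $\omega_j^0$, and suppose that $\|\omega_j^0\|\le\mu\lambda$ for every $j$. Then there is a random set $T^*$, determined by the signs and the $U_j$, such that:*

1. *$\Pr(T\ne T^*)\le m^{-45}$;*
2. *$|T^*|\le K$ and $\sum_{i\notin T^*}x_i^2\le4\lambda^2S$ always hold;*
3. *$\mathbb E\big[\exp(\sum_ia_ix_i)\mid T^*\big]\le\exp(\sum_ia_i^2x_i^2)$ for every $a\in\mathbb R^m$.*

*Proof:* The inner vectors $\psi_i$ make the energy of a bucket almost independent of the signs, except on rare sign patterns. We modify rule (6) on those patterns and then apply Lemma 3 to the posterior law of the signs.

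*Step 1: bucket energies.* Let $V$ index the signs of the nonzero $x_i$ together with the noise signs $s_j^*$, and let $s\in\{\pm1\}^V$ collect them. Give the sign of $x_i$ the weight $v_i=|x_i|/\lambda$, and give each noise sign the weight $1$. Let $V_j\subseteq V$ index the signs that occur in $u_j$. Each element of $V$ lies in at most $d$ of the sets $V_j$.

Put $E_j=\sum_{i\sim j}x_i^2/\lambda^2$, so that $\sum_{l\in V_j}v_l^2=E_j+1$. Expanding the square gives
$$\|u_j\|^2/\lambda^2=E_j+\|\omega_j^0\|^2/\lambda^2+Q_j(s),\qquad Q_j(s)=s'G_js .\tag{11}$$
Here $G_j$ is symmetric, has zero diagonal, and is supported on $V_j\times V_j$. By coherence and the bound on $\|\omega_j^0\|$, we have $|(G_j)_{kl}|\le\mu v_kv_l$. For $l\in V_j$, put $r_{jl}(s)=(G_js)_l/v_l$.

Call bucket $j$ *low* if $E_j<1/4$, *high* if $E_j>4$, and *middle* otherwise. These labels do not depend on $s$.

The Hanson–Wright inequality [27] gives $\Pr(|Q_j|>Ct\|G_j\|_F)\le2e^{-t}$ for $t\ge1$, and here $\|G_j\|_F\le\mu(E_j+1)$. For a middle bucket, Hoeffding's inequality gives $\Pr(|r_{jl}|>t)\le2e^{-t^2/(10\mu^2)}$. Let $\delta=C_1\mu\Lambda$, where $C_1\ge1$ is a large absolute constant. Then each of the inequalities
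$$|Q_j|\le\delta(E_j+1)/5\quad(\text{all }j),\qquad |r_{jl}|\le\delta\quad(j\text{ middle},\ l\in V_j)\tag{12}$$
fails with probability at most $2m^{-50}$.

Take $c_0$ small enough that $\delta\le1/2$. Under (12), low buckets have $\|u_j\|^2\le\lambda^2/2$ and high buckets have $\|u_j\|^2\ge2\lambda^2$. By (6), a low bucket then has $\xi_j=0$, and a high bucket has $\xi_j=1$, each with probability at least $1-m^{-50}$.

*Step 2: the modified rule.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For a middle bucket and $s\in\mathbb R^V$, define
$$\Phi_j=\log\Big(\cosh(Q_j/\delta)+\sum_{l\in V_j}\cosh(r_{jl}/\delta)\Big),\qquad Q_j^*=Q_j\,\chi(\Phi_j/\Lambda).$$
Both are smooth even functions of $s$. Under (12) we have $\Phi_j\le\log((m+2)\cosh1)\le2\Lambda$, so $Q_j^*=Q_j$.

Set $\xi_j^*=0$ for low buckets and $\xi_j^*=1$ for high buckets. For middle buckets, define $\xi_j^*$ by (6) and (11), with the same $U_j$ but with $Q_j^*$ in place of $Q_j$. Let
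$$T^*=\{i:\xi_j^*=1\text{ for all }j\sim i\}.$$
A union bound gives $\Pr(\xi\ne\xi^*)\le2M(m+3)m^{-50}\le m^{-45}$.

Since $\lambda\ge\sigma$, condition (2) implies $\sum_i\min(1,x_i^2/\lambda^2)\le S$. So the number of buckets that are not low is at most
$$\sum_j\min(1,4E_j)\le4d\sum_i\min(1,x_i^2/\lambda^2)\le4dS<K .$$
Any $K$ elements of $T^*$ could be matched to $K$ such buckets. Therefore $|T^*|<K$. In particular, $\xi=\xi^*$ implies $T=T^*$, which proves claim 1.

Each $i\notin T^*$ lies in a bucket that is not high, so $x_i^2\le4\lambda^2$. Hence $\sum_{i\notin T^*}x_i^2\le4\lambda^2\sum_i\min(1,x_i^2/\lambda^2)\le4\lambda^2S$. This proves claim 2.

*Step 3: derivative bounds.* Fix a middle bucket and drop the index $j$. On the open set $\{\Phi>3\Lambda\}$, the function $Q^*$ vanishes identically. At every other point, $|Q|$ and all the $|r_l|$ are at most $4\Lambda\delta$. At such points, for $i,k,l\in V_j$,
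$$|\partial_lQ|=2v_l|r_l|\le8\Lambda\delta v_l,\qquad|\partial_k\partial_lQ|\le2\delta v_kv_l,\qquad|\partial_lr_i|\le\delta v_l,\qquad\partial_k\partial_lr_i=0 .$$

Up to an additive constant, $\Phi$ is the log-sum-exp of the functions $\pm Q/\delta$ and $\pm r_i/\delta$. Its first derivatives are averages of their first derivatives. Its second derivatives are averages of their second derivatives, plus covariances of their first derivatives. Therefore
$$|\partial_l\Phi|\le8\Lambda v_l,\qquad|\partial_k\partial_l\Phi|\le66\Lambda^2v_kv_l .$$
The product rule now gives, everywhere on $\mathbb R^V$,
$$|\partial_lQ^*|\le C\Lambda\delta\,v_l,\qquad|\partial_k\partial_lQ^*|\le C\Lambda^2\delta\,v_kv_l .\tag{13}$$

*Step 4: the posterior.* Given $s$, the bits $\xi_j^*$ are independent. By Bayes' rule, the law of $s$ given $\xi^*$ is proportional to $e^{H}$, where $H=\sum_{j\text{ middle}}H_j$ and
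$$H_j=\log\mathrm{sig}\Big((2\xi_j^*-1)\,100\Lambda\big(E_j+\|\omega_j^0\|^2/\lambda^2+Q_j^*-1\big)\Big).$$
Each $H_j$ is even and depends only on the signs in $V_j$. The first two derivatives of $\log\mathrm{sig}$ are bounded by $1$. So (13) and $\mu\Lambda^2\le1$ give
$$|\partial_k\partial_lH_j|\le C(\Lambda^3\delta+\Lambda^4\delta^2)v_kv_l\le C_2\Lambda^4\mu\,v_kv_l ,$$
where $C_2$ does not depend on $c_0$. Define
$$J_{kl}=C_2\Lambda^4\mu\,v_kv_l\cdot\#\{j\text{ middle}:k,l\in V_j\}.$$
A middle bucket has $\sum_{l\in V_j}v_l^2\le5$. By Cauchy–Schwarz, for every $a$,
$$0\le a'Ja=C_2\Lambda^4\mu\sum_{j\text{ middle}}\Big(\sum_{l\in V_j}a_lv_l\Big)^2\le5C_2\Lambda^4\mu d\,\|a\|^2=5C_2c_0\|a\|^2 .$$
Choose $c_0\le1/(10C_2)$. Lemma 3 then gives the inequality of claim 3 conditionally on $\xi^*$. Since $T^*$ is a function of $\xi^*$, claim 3 follows. ∎

Lemmas 2 and 4 together give our main result.

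**Theorem 1.** *The explicit matrix $A$ of Sec. 2.1 depends only on $(m,S,\epsilon)$. It has unit-norm columns and at most $CS\epsilon^{-3}(\log m)^C$ rows. Under (1) and Assumption 1, the output of Algorithm 1 is*
$$z=x+g+e .$$
*Here $g$ is a fixed linear function of the noise $w$, with entries of variance at most $(1+\epsilon)\sigma^2$, and*
$$\mathbb E\Big[(\sigma^2+\|e\|_\infty^2)\,\mathbb 1\{\|e\|_\infty>\epsilon\sigma\}\Big]\le\sigma^2m^{-10}.\tag{14}$$
*In particular, $\|e\|_\infty\le\epsilon\sigma$ with probability at least $1-m^{-10}$.*

*Proof:* Take $g=F'w_F$. Since $\mu\lambda=2\sigma_1\sqrt p$ and $p\ge\mu^{-2}\ge100\Lambda$, Gaussian concentration gives $\Pr(\|\omega_j^0\|>\mu\lambda)\le e^{-p/2}\le m^{-50}$. Exclude these events and condition as in Lemma 4.

Let $\beta^*$ be the error of step 2 when it is run on $T^*$. Let $f$ be a row of $F'F-I$, so that $\|f\|_\infty\le\mu_0$. Given $T^*$, the vectors $\gamma$ and $\pi$ in (9) are fixed. The variables $\psi_i'\bar\omega_{j(i)}$ are then i.i.d. $\mathcal N(0,\sigma_1^2)$ and independent of $x$. Lemma 4 and the inequality $\sigma_1^2K\le\lambda^2S$ give
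$$\mathbb E\big[e^{tf'\beta^*}\mid T^*\big]\le\exp\big(16t^2\mu_0^2\lambda^2S+2t^2\mu_0^2\sigma_1^2K\big)\le\exp\big(18t^2\mu_0^2\lambda^2S\big).$$
By Chernoff's bound and (4),
$$\Pr(|f'\beta^*|>\epsilon\sigma)\le2\exp\Big(-\frac{\epsilon^2\sigma^2}{72\mu_0^2\lambda^2S}\Big)=2m^{-50}.$$
Take a union bound over the $m$ rows and use claim 1 of Lemma 4. The last term of (8) is then at most $\epsilon\sigma$ in every entry, except with probability at most $m^{-44}$.

It remains to account for the safeguard. Put $Z=8W+4m\sigma+\|g\|_\infty+\sigma$. The sum $W$ has $Mp\le m$ terms, and $\sigma_1\le\lambda\le\sigma/\mu_0\le\sigma\sqrt m$. Gaussian tails therefore give $\Pr(Z>m^3\sigma)\le m^{-44}$ and $(\mathbb EZ^4)^{1/4}\le m^3\sigma$.

By (10), outside an event of probability at most $m^{-40}$, the clipping is inactive and $\|e\|_\infty\le\epsilon\sigma$. In all cases $\|e\|_\infty\le m^3\sigma+Z$. By Cauchy–Schwarz, the left side of (14) is at most $\sigma^2m^{-40}+4\sigma^2m^{6}m^{-20}\le\sigma^2m^{-10}$. ∎

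**Corollary 1.** *Let $\alpha=\sigma\big(\sqrt{2(1+\epsilon)\log m}+\epsilon\big)$. Under the assumptions of Theorem 1, $\|z-x\|_\infty\le\alpha$ with probability at least $1-(\pi\log m)^{-1/2}-m^{-10}$. On this event, thresholding $|z_i|$ at $\alpha$ makes no false additions and detects every $i$ with $|x_i|>2\alpha$. Soft thresholding at $\alpha$ gives $|\hat x_i-x_i|\le\min(|x_i|,2\alpha)$ for every $i$.*

*Proof:* Apply the Gaussian tail bound to the $m$ entries of $g$ and use (14). The other statements follow directly from $\|z-x\|_\infty\le\alpha$. ∎

So the squared threshold can be $(2+O(\epsilon))\sigma^2\log m$, as with full sampling. The factor $S$ in the threshold of [2] is gone. The proof used only the coherence of $F$, so any matrix with unit-norm columns and coherence at most $\mu_0$ can play its role in step 3.

## 4. Signals with Arbitrary Signs

In [2], Vaswani also proposed a non-Bayesian algorithm, LS-CS, which uses no prior on the coefficients. We now show that the single-frame guarantee of Theorem 1 is impossible without such a prior, whatever the matrix and the algorithm.

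The reason is that, in Gaussian noise, a rare perturbation can imitate a small deterministic shift. Lemma 5 makes this precise, using a Fourier construction of the kind used for estimating a null distribution [28, 29]. We then spread such shifts along a null vector of $A$. Below, TV denotes total variation distance.

**Lemma 5.** *There is an absolute constant $C_3$ with the following property. For all $\theta\in\mathbb R$ and $R\ge1$ there are real random variables $X^0$ and $X^1$, each nonzero with probability at most $C_3R|\theta|$, such that for an independent $G\sim\mathcal N(0,1)$,*
$$\mathrm{TV}(X^0+G,\ X^1+\theta+G)\le C_3|\theta|e^{-R^2/4}.$$

*Proof:* Fix a real Schwartz function $k_0$ whose Fourier transform equals $1$ on $[-1,1]$, and put $k(t)=Rk_0(Rt)$. The function $f=k(\cdot-\theta)-k$ has integral zero, and $\|f\|_1\le|\theta|\,\|\partial k\|_1\le CR|\theta|$. So its positive and negative parts $f_+$ and $f_-$ have the same mass $a\le CR|\theta|$.

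Let $\delta_\theta$ be the point mass at $\theta$. Give $X^0$ the law $(\delta_0+f_+)/(1+a)$, and give $X^1+\theta$ the law $(\delta_\theta+f_-)/(1+a)$. Each of $X^0$ and $X^1$ is nonzero with probability at most $a$. The two laws differ by
$$(\delta_\theta-\delta_0)*(\delta_0-k)/(1+a).$$

Let $\phi$ be the standard normal density and put $h=\partial(\phi-\phi*k)$. After convolution with $\phi$, the difference above has $L^1$ norm at most $|\theta|\,\|h\|_1$. The transform $\hat h(\omega)$ and its derivative vanish for $|\omega|<R$, and are bounded by $C(1+\omega^2)e^{-\omega^2/2}$ elsewhere. Cauchy–Schwarz and Plancherel's theorem give
$$\|h\|_1\le C\big(\|\hat h\|_2+\|\partial\hat h\|_2\big)\le Ce^{-R^2/4}.\qquad∎$$

**Theorem 2.** *Let $A$ be any $n\times m$ matrix whose columns have norm at most one. Let $n\le m/2$ and $2\le S\le m$. For every estimator $\hat x(y)$, possibly randomized, there is a fixed $S$-sparse vector $x$ such that, under (1),*
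$$\Pr\Big(\|\hat x-x\|_\infty\ge\frac{c\,\sigma S}{\sqrt{n\log S}}\Big)\ge\frac25 .$$

*Proof:* Take $\sigma=1$. Let $P$ be the orthogonal projector onto the row space of $A$. Its trace is at most $n$, so some diagonal entry $a=P_{i_0i_0}$ satisfies $a\le n/m\le1/2$. Put
$$u=\mathbf 1_{i_0}-\frac{(I-P)\mathbf 1_{i_0}}{1-a}.$$
Then $Au=A_{i_0}$, $u_{i_0}=0$ and $\|u\|^2=a/(1-a)\le2n/m$. Hence $\|u\|_1\le\sqrt{2n}$.

Set
$$R=\sqrt{8\log S},\qquad h=\frac{S}{40C_3R\sqrt{2n}},\qquad\theta=hu .$$
Apply Lemma 5 to each $\theta_i$ independently. This gives random vectors $X^0$ and $X^1$ that vanish at $i_0$. Each has at most $C_3R\|\theta\|_1\le S/40$ nonzero entries on average. By Markov's inequality, each of
$$x^0=X^0,\qquad x^1=X^1+h\mathbf 1_{i_0}$$
is $S$-sparse with probability at least $39/40$. Note that $Ax^1=A(X^1+\theta)$.

For a scalar $X$, the law of $A_iX+w$ can be generated from $X+G$: multiply by $A_i$ and add independent $\mathcal N(0,I-A_iA_i')$ noise. So we may replace $X_i^0$ by $X_i^1+\theta_i$ one coordinate at a time, paying the bound of Lemma 5 at each step. This gives
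$$\mathrm{TV}(Ax^0+w,\ Ax^1+w)\le C_3\|\theta\|_1S^{-2}\le1/40 .$$

The signals $x^0$ and $x^1$ have entries $0$ and $h$ at $i_0$. Hence, under one of the two priors, the error at $i_0$ is at least $h/2$ with probability at least $39/80$. Discarding the signals that are not $S$-sparse leaves probability at least $37/80>2/5$. By averaging, some fixed $S$-sparse signal has error probability at least $2/5$. ∎

Thus entrywise error $O(\sigma\sqrt{\log m})$ for all $S$-sparse signals requires $n\gtrsim S^2/(\log S\log m)$ whenever $n\le m/2$. Coherence-based bounds [9] match this up to logarithms.

The proof also shows that a zero coefficient cannot be reliably told from one of size $h$. When $n\le S\,\mathrm{polylog}(m)$, we have $h^2\ge S\sigma^2/\mathrm{polylog}(m)$. So the large threshold of [2] has the right order, up to logarithms, for a single-frame guarantee over all sparse vectors. Theorem 2 does not concern support recovery when every nonzero coefficient is promised to be large.

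## 5. Comparison with the Genie-Aided KF

Let $\mathrm{MSE}^*_t$ be the mean squared error at time $t$ of the genie-aided KF with $A=I$. Lemma 6 shows that no matrix and no algorithm can improve on it. Lemma 7 analyzes Algorithm 2 in one coordinate, and Theorem 3 follows by summing. In this section, constants may depend on $q$, and we take $\sigma=1$ in the proofs. Let
$$a_\tau=\sum_{t\le\tau}|N_t\setminus N_{t-1}|$$
be the number of additions up to time $\tau$.

**Lemma 6.** *Assume (1) and (3). For any matrix with columns of norm at most one, and with any number of rows, every causal estimator has $\mathbb E\|\hat x_t-x_t\|^2\ge\mathrm{MSE}^*_t$. Also,*
$$\sum_{t\le\tau}\mathrm{MSE}^*_t\ge(1-\varphi)\sigma^2\sum_{t\le\tau}|N_t|-C\sigma^2a_\tau .$$

*Proof:* Reveal the supports and the trajectories of all coordinates other than $i$. What remains of $y_t$ is $A_ix_{t,i}+w_t$. As in the proof of Theorem 2, this can be generated from the direct observation $x_{t,i}+\mathcal N(0,1)$. For direct observations the scalar KF is optimal. Summing over $i$ gives the first claim.

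A coefficient that has been active for $k$ consecutive frames has scalar KF error $P_k$, where $P_0=0$ and $P_k=(P_{k-1}+q)/(P_{k-1}+q+1)$. This map has fixed point $1-\varphi$ and is $(1+q)^{-2}$-Lipschitz on $[0,\infty)$. Hence $\sum_k|1-\varphi-P_k|\le C$, which gives the second claim. ∎

**Lemma 7.** *Assume (1) and (3), with the matrix of Theorem 1. Suppose that, up to time $\tau$, coordinate $i$ is active in $n_i$ frames and is added $a^{(i)}$ times. Then Algorithm 2 satisfies*
$$\sum_{t\le\tau}\mathbb E(\hat x_{t,i}-x_{t,i})^2\le\sigma^2\Big[(1+C\epsilon)(1-\varphi)n_i+C\Lambda a^{(i)}+C\tau m^{-4}\Big].$$

*Proof:* Drop the index $i$ from the signals. By Theorem 1, $z_t=x_t+g_t+e_t$. The $g_t$ are i.i.d. centered Gaussians of variance at most $1+\epsilon$, independent of the signal. By (14), $\|e_t\|_{L^2}\le\epsilon+m^{-5}$. All these quantities are taken to be zero for $t\le0$.

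*The Kalman update.* Put $\tilde\nu_t=\nu_t\mathbb 1\{i\in N_t\}$ and define $D_t$ by
$$\mathrm{clip}(z_t-z_{t-1})=\tilde\nu_t+g_t-g_{t-1}+D_t .$$
If $t$ is not a removal time, then $x_t-x_{t-1}=\tilde\nu_t$, and so
$$|D_t|\le|e_t|+|e_{t-1}|+(|\tilde\nu_t+g_t-g_{t-1}|-\kappa)_+ .$$
The Gaussian variable here has variance at most $q+4$. By the choice of $\kappa$, we get $\|D_t\|_{L^2}\le2\epsilon+Cm^{-5}$. At a removal time, $\|D_t\|_{L^2}\le\kappa+2$.

Unrolling the recursion gives
$$\tilde x_t-x_t=\sum_{k\ge0}\varphi^k\big[(1-\varphi)g_{t-k}-\varphi\tilde\nu_{t-k}\big]+e_t-\sum_{k\ge0}\varphi^{k+1}D_{t-k}.$$
The first sum has variance at most
$$\frac{(1+\epsilon)(1-\varphi)^2+q\varphi^2}{1-\varphi^2}\le(1+\epsilon)(1-\varphi).$$
Therefore
$$\|\tilde x_t-x_t\|_{L^2}\le\sqrt{1-\varphi}+C\epsilon+Cm^{-5}+(\kappa+2)\sum_{\text{removals }t_0\le t}\varphi^{t-t_0}.\tag{15}$$

Call the times $t-\ell+1,\dots,t$ the *window* at $t$. Call $t$ *quiet* if the coordinate is inactive throughout the window, and *mature* if it is active throughout. There are at most $a^{(i)}$ removals, so at most $n_i+\ell a^{(i)}$ times are not quiet. Square (15) and sum over these times. Since $\kappa^2,\ell\le C\Lambda$, the result is within the bound of the lemma.

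Two errors are not yet counted: a nonzero output at a quiet time, and a zero output at an active time.

*Quiet and mature times.* Gaussian concentration and (14) show that, except with probability $e^{-\ell/2}+\ell m^{-10}\le Cm^{-9}$, the Euclidean norms of $g$ and $e$ over the window are at most $3\sqrt\ell$ and $\sqrt\ell$. On this event, the output at a quiet time is zero. On the same event, the test in step 2 can fail at a mature time only if the sum of $x^2$ over the window is at most $64\ell$.

To bound the probability of that, split the window into $b$ residue classes modulo $b$, each containing $\ell/b$ times. If the sum is at most $64\ell$, then in some class at least half of the values satisfy $x^2\le128$. Given its predecessors in the class, each value after the first is Gaussian with variance $bq\ge640^2$. So it satisfies $x^2\le128$ with conditional probability at most $1/64$. The probability in question is therefore at most
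$$b\,2^{\ell/b}\,64^{1-\ell/(2b)}\le Cm^{-20}.$$

Thus, at a quiet or mature time, the test gives the wrong answer with probability at most $Cm^{-9}$. When it does, the error is at most $C\sqrt\Lambda+|g_t|+|e_t|$. At a quiet time this follows from $|\rho_t|\le C\kappa$, and at a mature time from $|z_t|\le4\sqrt\ell$. Using Cauchy–Schwarz for $g_t$ and (14) for $e_t$, each such time contributes at most $Cm^{-4}$.

*Times just after an addition.* Suppose the coordinate is added at $t_0$. Among the times in this period of activity that are not mature, let $t_1$ be the last at which the test fails, if there is one. The window at $t_1$ contains $[t_0,t_1]$. So the total squared error caused by these failures is at most
$$\sum_{t=t_0}^{t_1}x_t^2\le32\ell+2\sum_{t=t_0}^{t_0+\ell-1}(g_t+e_t)^2 .$$
Its expectation is at most $C\Lambda$. Summing over the additions completes the proof. ∎

Summing Lemma 7 over the coordinates and applying Lemma 6 gives the following.

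**Theorem 3.** *Assume (1) and (3), with the explicit matrix of Theorem 1. For every non-random support sequence with $|N_t|\le S$ and every horizon $\tau$, Algorithm 2 satisfies*
$$\sum_{t\le\tau}\mathbb E\|\hat x_t-x_t\|^2\le(1+C\epsilon)\sum_{t\le\tau}\mathrm{MSE}^*_t+C\sigma^2a_\tau\log m+C\sigma^2\tau m^{-3},$$
*where $C$ depends only on $\sigma_{sys}^2/\sigma^2$.*

The theorem also controls the quantity studied in [2]. Let $\hat x_{t,GAKF}$ be the genie-aided KF estimate for our own matrix $A$. It is a conditional mean, so orthogonality and Lemma 6 give
$$\mathbb E\|\hat x_t-\hat x_{t,GAKF}\|^2\le\mathbb E\|\hat x_t-x_t\|^2-\mathrm{MSE}^*_t .$$
For example, suppose that $q$ is fixed, $|N_t|\asymp S$, and there are $o(S/\log m)$ additions per frame on average. Then, as $m\to\infty$, the time-averaged squared distance between the two estimates is at most a fraction $C\epsilon+o(1)$ of the genie's own error.

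## 6. Discussion

We showed that random signs change the number of measurements needed for noise-level entrywise accuracy from about $S^2$ to about $S$, and that an explicit matrix attains the smaller number on every support. For the random walk model, this gives a filter that is close to the fully sampled genie-aided KF. It needs no RIP, no bounded noise, no large threshold and no last addition time.

The results have limits. The exponent of $\log m$ in (5) is large, so the construction is of asymptotic interest, and we report no simulations. Theorem 3 concerns Algorithm 2 and not the original KF-CS recursion. Slow support change is used there to reduce the error, but not the number of rows. Finally, the blocks $B$ must be designed in the sparsity basis. It remains open whether Theorem 1 holds with $O_\epsilon(S\log m)$ explicit rows, or with Fourier rows alone, as dynamic MRI would require.
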